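# A Sample Complexity Dichotomy for Reinforcement Learning from LTL Specification Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from Linear Temporal Logic (LTL) takes place in the product of an unknown Markov decision process (MDP) with an automaton that can be doubly exponential in the formula. Existing sample bounds grow with this product. Counterfactual imagining reuses every observed transition at all automaton states, and we study when such reuse removes the statistical cost of the automaton. We consider finite MDPs with a simulator and a known lower bound on the non-zero transition probabilities. For every formula whose temporal operators are "eventually" and "always", we prove a sample bound that is quadratic in the size of the formula and polynomial in the size of the environment, with no dependence on the automaton or on any horizon. We then classify all finite sets of LTL patterns. Either all Boolean combinations of their instances are learnable from polynomially many samples, however many instances are combined, or linearly many instances already force exponentially many samples. A decidable algebraic identity separates the two cases. The upper bounds concern samples, not running time. They rest on a new perturbation theorem for product MDPs.

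## 1 Introduction

LTL tasks are usually written by combining many small requirements: visit these regions in order, avoid those, answer every request. A few patterns account for most requirements met in practice [Dwyer et al., 1999]. Each requirement has a small automaton, but automaton sizes multiply when requirements are combined. A learning guarantee that is polynomial in the product MDP can therefore be exponential in the number of requirements.

Only the environment is unknown, however. Shao and Kwiatkowska [2023] exploit this through *counterfactual imagining*, which replays one environment transition at every automaton state, and they report large savings in samples. Their guarantees are asymptotic and do not say how much sharing can save. The obstacle is that sharing a sample also shares its error. A large automaton can accumulate a tiny bias over a very long run, so a small environment may have to be estimated to enormous precision.

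We determine for which specification patterns this happens. Throughout, the environment is a finite MDP with states $S$ and actions $A$. The learner has a simulator and knows a lower bound $p$ on the non-zero transition probabilities. Our contributions are:

(i) A perturbation theorem in which the number of automaton states is replaced by a number of *landmarks*. These are positions of a path away from which loops can be deleted without affecting the formula (Theorem 1).

(ii) A pessimistic form of counterfactual imagining whose sample complexity is governed by landmarks (Theorem 2).

(iii) A bound of $\tilde O(|S|^3|A||\varphi|^2/(p\varepsilon^2))$ samples for every formula $\varphi$ whose temporal operators are $\mathsf F$ and $\mathsf G$ (Theorem 3). Deterministic automata for this fragment can be doubly exponential [Alur and La Torre, 2004].

(iv) A decidable dichotomy, between polynomial and exponential sample complexity, for the Boolean combinations of instances of any fixed finite set of LTL patterns (Theorem 4).

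Our learner stores transition frequencies and plans in the product, so it is neither model-free nor polynomial-time. The lower bound holds for all learners.

### Related Work

General LTL objectives are not PAC-learnable without information about the MDP [Yang et al., 2022; Alur et al., 2022]. Positive results assume a minimum transition probability or a bound on a mixing, recurrence or hitting time [Fu and Topcu, 2014; Ashok et al., 2019; Voloshin et al., 2022; Perez et al., 2024; Svoboda et al., 2024]. When applied to LTL, these bounds grow with the number of product states. Recent work on convergence in the limit [Le et al., 2024; Palasamudram et al., 2026; Chang and Bansal, 2026] addresses a different question.

Counterfactual experience originates in work on reward machines [Toro Icarte et al., 2022]. Bourel et al. [2023] exploit the shared dynamics in regret bounds, which still involve a diameter of the product. The closest perturbation results are those of Solan [2003] and Chatterjee [2012], used for learning by Křetínský et al. [2018]. They show that a small relative error $\delta$ in the transition probabilities changes the value by $O(\delta)$ times the number of states, which here includes the automaton. Theorem 1 replaces that factor. Planning against a set of models, as our learner does, is standard [Wolff et al., 2012].

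Our combinatorial tools come from logic and semigroup theory. Retaining only the witnesses of eventualities is the idea behind the small-model arguments of Sistla and Clarke [1985]. Iterated first and last occurrences are known as rankers [Schwentick et al., 2001; Weis and Immerman, 2009]. The identity in our dichotomy is familiar from two-variable logic [Thérien and Wilke, 1998; Dartois and Paperman, 2014]. Our lower bound combines two known ideas. Monoids that violate this identity can test alternation [Tesson and Thérien, 2002; see also Fleischer and Kufleitner, 2018], and a counter can amplify the bias of a coin [Hellman and Cover, 1970].

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP $\mathcal M=(S,s_0,A,T,AP,L)$ has a finite state set with $|S|\ge2$, an initial state $s_0$, a finite action set, transition probabilities $T(s'|s,a)$ and a labelling $L:S\to2^{AP}$. Every state has at least one available action. A *path* is a sequence of states that starts at $s_0$ and follows transitions of positive probability. A *policy* maps finite paths to distributions over available actions. We write
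$$\mathrm{Val}(\varphi)=\sup_\pi\mathbb P_\pi(\varphi).$$

### 2.2 Linear Temporal Logic

We use LTL with the usual operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. The *size* $|\varphi|$ is the number of distinct subformulae whose outermost operator is temporal. The *depth* is the nesting depth of temporal operators.

A *unary formula* is built from atoms, Boolean connectives, $\mathsf F^+$ ("at a strictly later position") and $\mathsf P^+$ ("at a strictly earlier position"). It is evaluated at position 0 of a finite or infinite word. Since $\mathsf F\psi\equiv\psi\vee\mathsf F^+\psi$, a formula using only $\mathsf F$ and $\mathsf G$ is equivalent to a unary formula of no greater size or depth.

Fix a deterministic parity automaton for $\varphi$ with states $Q$ and transition function $\Delta$. In the *product MDP*, action $a$ leads from $(s,q)$ to $(s',\Delta(q,L(s)))$ with probability $T(s'|s,a)$. Let $x(h)$ be the product state reached by a finite path $h$. Let $Z$ be the set of product states from which acceptance can be achieved almost surely. We use three standard facts [Courcoubetis and Yannakakis, 1998; Chatterjee et al., 2004; Baier and Katoen, 2008].

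* **(F1)** The transition graph determines $Z$, together with a deterministic memoryless product policy that stays in $Z$ and accepts almost surely from $Z$. Under any policy, the paths that satisfy $\varphi$ and never visit $Z$ have probability zero.
* **(F2)** If a payoff on infinite paths takes finitely many values, each on an $\omega$-regular set, then some deterministic policy maximizes its expectation.
* **(F3)** In a finite turn-based stochastic reachability game, both players have optimal deterministic memoryless strategies.

We also use Büchi's theorem that properties definable in monadic second-order logic (MSO) are $\omega$-regular.

### 2.3 Reinforcement Learning

A learner knows $\varphi$, $p$ and all of $\mathcal M$ except $T$. It repeatedly chooses a pair $(s,a)$ and receives an independent sample from $T(\cdot|s,a)$. It then outputs a policy $\pi$. The learner is *$(\varepsilon,\beta)$-PAC* on $\mathcal M$, for $\varepsilon,\beta\in(0,1)$, if $\mathbb P_\pi(\varphi)\ge\mathrm{Val}(\varphi)-\varepsilon$ with probability at least $1-\beta$. Its *budget* is the maximum number of samples that it draws.

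## 3 The Method

We first show what can be gained by sharing samples. We then define landmarks, prove that they control the sensitivity of the product MDP, and derive a learning algorithm.

### 3.1 Problem Formulation

We seek PAC learners whose budget does not grow with $|Q|$. This is impossible if the product is treated as an arbitrary MDP.

**Example 1.** Let $\varphi_k=\mathsf Fg\wedge\bigwedge_{i=1}^k(\mathsf Fa_i\leftrightarrow\mathsf Fb_i)$. The environment tosses $k$ fair coins, and coin $i$ decides whether a state labelled $a_i$ is visited. Next, in a state $d$, the agent picks one of two doors. One passes through $g$ with probability $3/4$, and the other with probability $1/4$. Finally the agent decides for each $i$ whether to visit $b_i$, and enters a sink.

There are $O(k)$ states, but $d$ has $2^k$ equally likely copies in the product. Consider a learner that queries product states and must succeed even when these copies have unrelated dynamics. Draw the better door independently and uniformly at each copy. With at most $2^{k-1}$ queries, the learner guesses at half of the copies or more, and loses at least $1/8$ in expectation. So it is not $(0.05,0.05)$-PAC. With shared dynamics, Theorem 3 gives a budget polynomial in $k$.

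### 3.2 Landmarks

A *refinement* of $\mathcal M$ is its product with a deterministic finite automaton that reads the states of $\mathcal M$. For example, a refinement may remember the last few states, or nothing at all. Its paths correspond one-to-one to those of $\mathcal M$, and we count only its reachable states.

A *loop* of a path $w$ is an interval $[i,j)$ with $i<j$ and $w_i=w_j$. Deleting it gives the path $w_0\cdots w_{i-1}w_jw_{j+1}\cdots$.

**Definition 1 (Landmarks).** A *landmark map of size $k$* for $\varphi$ assigns to every infinite path $w$ of a refinement a set $\Lambda(w)$ of at most $k$ positions. The relation $j\in\Lambda(w)$ must be MSO-definable. Whenever $w'$ is obtained from $w$ by deleting a loop disjoint from $\Lambda(w)$, we require that

1. $w'\models\varphi$ if and only if $w\models\varphi$, and
2. every landmark of $w$, at its new position, is a landmark of $w'$.

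The *landmark index* $\kappa(\mathcal M,\varphi)$ is the least value of $n(k+1)$ over all landmark maps of size $k$ on refinements with $n$ states.

Refining by the automaton for $\varphi$ and using no landmarks gives $\kappa(\mathcal M,\varphi)\le|S||Q|$. The index can be far smaller, because landmarks add under Boolean combinations. On a common refinement, the union of landmark maps for several formulae is a landmark map for every Boolean combination of them.

### 3.3 Stability of the Product MDP

**Theorem 1 (Stability).** *Let $\kappa\ge\kappa(\mathcal M,\varphi)$ and $0<\delta\le1/(10\kappa)$. At every product state $x=(s,q)$ and action $a$, replace $T(\cdot|s,a)$ by any distribution $T'(\cdot|x,a)$ such that*
$$|T'(s'|x,a)-T(s'|s,a)|\le\delta\,T(s'|s,a)\qquad\text{for all }s'.$$
*In the perturbed product, the maximum probability of reaching $Z$ from the initial state is at least $\mathrm{Val}(\varphi)/(1+3\delta\kappa)$.*

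The perturbation may be chosen adversarially and separately at every automaton state.

*Proof sketch.* Consider the excursion from the current state until the first return to it. If it contains no landmark, the agent could have done equally well without it. So a lucky transition helps only to the extent that its excursion is *marked*, meaning that it contains a landmark or never ends. A path has at most $\kappa$ marked excursions.

This observation concerns the unperturbed dynamics. It cannot simply be transferred to $T'$, since over long runs the two laws may be almost singular. We therefore use a planner that receives a bonus of $3\delta$, on satisfying paths, for every marked excursion that has already begun. Each step makes one more excursion eligible for the bonus. The resulting gain pays for the perturbation at that same step, and the total bonus is at most $3\delta\kappa$. A maximum principle excludes the possibility that the planner stalls forever. The full proof is in Appendix A.1. ∎

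### 3.4 Pessimistic Counterfactual Imagining

Algorithm 1 uses one batch of samples from $(s,a)$ at all product states $(s,q)$. It plans against the worst distribution consistent with that batch.

> **Algorithm 1: Pessimistic counterfactual imagining**
>
> **Input:** $\varphi$, $p$, $\varepsilon$, $\beta$, and a bound $\kappa$ on the landmark index.
>
> 1. Set $\eta=\varepsilon/(30\kappa)$ and $N=\lceil3\ln(2|S|^2|A|/\beta)/(p\eta^2)\rceil$.
> 2. Sample each available pair $(s,a)$ $N$ times, obtaining frequencies $\hat T(\cdot|s,a)$.
> 3. Let $\mathcal C(s,a)$ be the polytope of distributions $\rho$ with $(1-\eta)\rho\le\hat T(\cdot|s,a)\le(1+\eta)\rho$.
> 4. From the observed graph, compute $Z$ and the policy of (F1).
> 5. Solve the following game with target $Z$. At $(s,q)\notin Z$ the agent picks $a$, an opponent picks a vertex $\rho$ of $\mathcal C(s,a)$, and the next environment state is drawn from $\rho$.
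> 6. Return the agent's optimal memoryless strategy outside $Z$, combined with the policy of step 4 inside $Z$.

**Theorem 2 (Sample complexity).** *Algorithm 1 draws*
$$O\!\left(\frac{|S||A|\,\kappa^2}{p\,\varepsilon^2}\log\frac{|S||A|}{\beta}\right)$$
*samples. With probability at least $1-\beta$ over these samples, the following holds simultaneously for all $\varphi$ with $\kappa(\mathcal M,\varphi)\le\kappa$: the returned deterministic finite-memory policy $\pi$ satisfies $\mathbb P_\pi(\varphi)\ge(1-\varepsilon)\mathrm{Val}(\varphi)$.*

The proof is in Appendix A.2. The error is relative, so the guarantee remains informative when the optimal probability is exponentially small.

## 4 Sample Complexity Results

### 4.1 Formulae Without Until

**Theorem 3.** *For every MDP $\mathcal M$:*

*(a) If $\varphi$ is a unary formula of depth $r$, then*
$$\kappa(\mathcal M,\varphi)\le|S|\cdot\min\{|\varphi|+2,\ 2(2|S|+1)^r\}.$$
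*In particular, for formulae using only $\mathsf F$ and $\mathsf G$, Algorithm 1 is $(\varepsilon,\beta)$-PAC with budget*
$$O\!\left(\frac{|S|^3|A|\,(|\varphi|+2)^2}{p\,\varepsilon^2}\log\frac{|S||A|}{\beta}\right).$$

*(b) If $\varphi$ uses only $\mathsf F$, $\mathsf G$ and $\mathsf X$, with at most $d\ge1$ nested occurrences of $\mathsf X$, then $\kappa(\mathcal M,\varphi)\le2|S|^{d+1}((d+1)|\varphi|+4)$.*

The landmarks are the last witnesses of future subformulae and the first witnesses of past subformulae. The proof is in Appendix A.3.

### 4.2 A Dichotomy for Specification Patterns

A *pattern* is an LTL formula $\theta$. An *instance* replaces its propositions by Boolean combinations of propositions of the environment. For a finite set $\Theta$ of patterns, a *$\Theta$-specification* is a Boolean combination of any number of instances of its members.

Let $\Sigma$ be the set of valuations of the propositions of $\theta$. The *residual* after a finite word $u$ is $u^{-1}\theta=\{\zeta\in\Sigma^\omega:u\zeta\models\theta\}$. There are finitely many residuals. A word $v$ acts on them by $u^{-1}\theta\mapsto(uv)^{-1}\theta$. We call this transformation $\alpha(v)$ and compose from left to right.

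Every element $z$ of a finite semigroup has a unique idempotent power $z^\sharp$. Applying this to the set $\alpha(\Sigma)$ under setwise products gives an $m\ge2$ with $\alpha(\Sigma^m)=\alpha(\Sigma^{2m})$. The set $\Gamma_\theta=\alpha(\Sigma^m)$ is a semigroup and does not depend on the choice of $m$.

**Definition 2 (Tame patterns).** A pattern $\theta$ is *tame* if
$$(xy)^\sharp\,y\,(xy)^\sharp=(xy)^\sharp\tag{1}$$
for every idempotent $e\in\Gamma_\theta$ and all $x,y\in e\Gamma_\theta e$.

In algebraic terms, every monoid $e\Gamma_\theta e$ lies in the variety **DA**. Tameness is decidable, because the residuals can be computed by testing the states of a deterministic automaton for language equivalence.

**Theorem 4 (Dichotomy).** *Let $\Theta$ be a finite set of LTL patterns. There is a constant $c$, depending only on $\Theta$, such that the following holds.*

*(a) If every pattern in $\Theta$ is tame, then Algorithm 1, run with a suitable $\kappa$, is $(\varepsilon,\beta)$-PAC for every $\Theta$-specification on every MDP, with budget*
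$$O\!\left(\frac{|S|^c|A|}{p\,\varepsilon^2}\log\frac{|S||A|}{\beta}\right).$$
*This budget does not depend on the number of instances.*

*(b) Otherwise, for every $\ell\ge4$ there are a conjunction of at most $c\ell$ instances and negated instances, and two MDPs, such that every learner that is $(0.1,0.1)$-PAC on both has budget at least $4^\ell/35$. The MDPs have at most $c\ell$ states and $\ell+1$ actions. They have the same graph and labelling, and all their non-zero transition probabilities are at least $1/3$.*

*Proof sketch.* For a tame pattern, the residual is determined by unary formulae of bounded depth, once the environment remembers a bounded window of states and the time modulo $m$. A single set of polynomially many landmarks then serves all instances.

If (1) fails, a constant number of instances can monitor a register that must not be closed twice in succession. With $2\ell$ registers, they force the agent to maintain an $\ell$-bit counter driven by an unknown coin. A bias of order $2^{-\ell}$ then decides which initial action is best. The full proofs are in Appendices A.4 and A.5. ∎

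**Example 2.** Every pattern without $\mathsf U$ is tame, since Theorem 3 excludes case (b). This covers response, persistence, ordered visits and response within a fixed delay. The pattern $a\,\mathsf U\,b$ is equivalent to the unary formula $\mathsf F(b\wedge\neg\mathsf P^+\neg a)$, so it is tame too. Every prefix-independent pattern is tame, because it has only one residual.

In contrast, $\mathsf G(a\to(\neg c\,\mathsf U\,b))$, or "after $a$, avoid $c$ until $b$", is not tame. Its residuals are *idle*, *pending* and *violated*, and the empty valuation acts as the identity. Take $x=\alpha(\{b\})$ and $y=\alpha(\{c\}\{a\})$. Then $xy$ is idempotent and sends *idle* to *pending*, whereas $xy\cdot y\cdot xy$ sends it to *violated*.

## 5 Conclusion

Given a simulator and a minimum transition probability, sharing samples across automaton states makes the whole $\mathsf F,\mathsf G$ fragment learnable with a budget polynomial in the formula. For Boolean combinations of instances of fixed LTL patterns, polynomial sample complexity is possible exactly when every pattern is tame.

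Three questions remain. We have not determined the optimal polynomial degrees. Our proof uses pessimism, and we do not know whether planning with the empirical frequencies alone has the same guarantee. Finally, the lower bound uses the aperiodicity of LTL, so a classification of all $\omega$-regular patterns would need further ideas.

## A Proofs

### A.1 Proof of Theorem 1

Fix a refinement with $n$ states and a landmark map $\Lambda$ of size $k$, where $n(k+1)\le\kappa$. All paths below are paths of this refinement. We write $hs'$ for the extension of $h$ by the environment state $s'$. Put $C=1+3\delta\kappa$, and note that $C\le1.3$ and $\delta\le0.1$.

**Step 1: marked positions.** The *excursion at $t$* of an infinite path $w$ is $[t,\tau)$, where $\tau$ is the least $j>t$ with $w_j=w_t$, or $\infty$ if there is none. Call $t$ *marked* if its excursion is infinite or contains a landmark. The excursions from any one state are disjoint, so at most $k+1$ of them are marked. Hence $w$ has at most $\kappa$ marked positions.

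Let $m_t(w)$ be the number of marked positions smaller than $t$. Define
$$\Psi_t(w)=\mathbf 1[w\models\varphi]\,(1+3\delta\,m_t(w)),\qquad I_t(w)=\mathbf 1[w\models\varphi\text{ and }t\text{ is marked}].$$
Then $0\le\Psi_t\le C$ and $\Psi_{t+1}=\Psi_t+3\delta I_t$.

Suppose that the excursion at $t$ is finite, and let $w'$ result from deleting it. We claim that
$$\Psi_t(w)\le\Psi_t(w')+C\,I_t(w).\tag{2}$$
This is clear if $w\not\models\varphi$ or $t$ is marked. Otherwise $w'\models\varphi$ by Definition 1, and it suffices to show that every position $j<t$ marked in $w$ is marked in $w'$.

If the state $w_j$ never recurs in $w$, it never recurs in $w'$. If instead the excursion at $j$ contains a landmark $i$, then that landmark survives as a landmark of $w'$. The state $w_j$ does not occur in $(j,i]$, and deletion creates no occurrences. So the landmark still lies in the excursion at $j$. This proves (2).

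**Step 2: two value functions.** For a finite path $h=w_0\cdots w_t$ and a one-step extension $hs'$, define
$$W(h)=\sup_\pi\mathbb E_\pi[\Psi_t\mid h],\qquad W^-(hs')=\sup_\pi\mathbb E_\pi[\Psi_t\mid hs'].$$
Here the given path is continued under $\pi$ and the *unperturbed* probabilities $T$. Note that $W(hs')$ uses $\Psi_{t+1}$, whereas $W^-(hs')$ uses $\Psi_t$. We have $W(s_0)=\mathrm{Val}(\varphi)$ and
$$W(h)=\max_a\sum_{s'}T(s'|s,a)\,W^-(hs'),\tag{3}$$
where $s$ is the last environment state of $h$.

For each $i\le\kappa$, the property "$w\models\varphi$ and $m_t(w)=i$" is MSO-definable on paths with one distinguished position $t$. Take deterministic $\omega$-automata for these finitely many properties. Their states after reading $h$, with its last position distinguished, determine the payoff $\zeta\mapsto\Psi_t(h\zeta)$. Thus $W$ takes finitely many values. By (F2), both suprema are attained by deterministic policies.

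**Step 3: the bonus controls the advantage.** Put
$$D(s')=W^-(hs')-W(h),\qquad g(s')=W(hs')-W^-(hs').$$
Let $\pi$ attain $W^-(hs')$, and let $b=\mathbb E_\pi[I_t\mid hs']$. Using $\pi$ for the payoff $\Psi_{t+1}$ shows that $g(s')\ge3\delta b\ge0$.

Now condition on the excursion at $t$ being finite and extending $h$ to a particular path $hu$. The paths $h$ and $hu$ end in the same state, and $T$ depends only on the state and action. So the continuation $\zeta$ that $\pi$ generates after $hu$ has the same law as the continuation after $h$ under the policy $hz\mapsto\pi(huz)$. The conditional expectation of $\Psi_t(h\zeta)$ is therefore at most $W(h)$.

When the excursion is infinite, $\Psi_t\le CI_t$. Taking expectations in (2), and using $W(h)\ge0$, we obtain $W^-(hs')\le W(h)+Cb$. Hence
$$\max\{D(s'),0\}\le\frac{C}{3\delta}\,g(s').\tag{4}$$

Let $a$ attain the maximum in (3). Write $E$ and $E'$ for averages over $s'$ under $T(\cdot|s,a)$ and $T'(\cdot|x(h),a)$. Since $ED=0$, inequality (4) gives
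$$E'D\ge-\delta E|D|=-2\delta E\max\{D,0\}\ge-\tfrac{2C}{3}Eg.$$
Also $E'g\ge(1-\delta)Eg$, and $1-\delta-2C/3\ge1/30$. Adding the two bounds gives
$$E'W(hs')\ge W(h)+\tfrac1{30}Eg.\tag{5}$$

**Step 4: a maximum principle.** Let $V'(x)$ be the maximum probability of reaching $Z$ from $x$ in the perturbed product. The function
$$H(h)=W(h)-C\,V'(x(h))$$
takes finitely many values. Suppose that its maximum $\mu$ is positive. Let $H(h)=\mu$, and let the deterministic policy $\pi$ attain $W(h)$. Then $x(h)\notin Z$, because $W\le C$ and $V'=1$ on $Z$.

The action $a=\pi(h)$ attains the maximum in (3), and $\pi$ attains $W^-(hs')$ at each possible successor. Since $V'(x(h))\ge E'V'(x(hs'))$, inequality (5) gives
$$\mu\ge E'H(hs')\ge\mu+\tfrac1{30}Eg.$$
The two distributions have the same support. So every possible successor has $H(hs')=\mu$ and $g(s')=0$. Consequently
$$W(hs')=W^-(hs')=\mathbb E_\pi[\Psi_t\mid hs']\le\mathbb E_\pi[\Psi_{t+1}\mid hs']\le W(hs'),$$
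and the same policy $\pi$ attains $W(hs')$.

By induction, every extension of $h$ that $\pi$ can generate has $H=\mu$, and so ends outside $Z$. By (F1) applied from $x(h)$, the policy $\pi$ satisfies $\varphi$ with probability zero after $h$. Thus $W(h)=0$, contradicting $W(h)\ge\mu>0$.

Therefore $H\le0$. At the initial state this reads $\mathrm{Val}(\varphi)\le C\,V'(x(s_0))$. ∎

### A.2 Proof of Theorem 2

The algorithm draws at most $|S||A|N$ samples. Transitions of probability zero are never observed. For every other transition, the multiplicative Chernoff bound gives
$$\mathbb P(|\hat T-T|>\eta T)\le2e^{-Np\eta^2/3}\le\frac{\beta}{|S|^2|A|}.$$
So with probability at least $1-\beta$ we have $|\hat T-T|\le\eta T$ everywhere. This event does not involve $\varphi$, and we assume it from now on.

The observed graph is then correct, and $T(\cdot|s,a)\in\mathcal C(s,a)$. Every $\rho\in\mathcal C(s,a)$ satisfies
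$$\frac{1-\eta}{1+\eta}\,T(\cdot|s,a)\le\rho\le\frac{1+\eta}{1-\eta}\,T(\cdot|s,a).$$
It therefore has relative error at most $\delta=3\eta=\varepsilon/(10\kappa)$.

By (F3), the opponent in step 5 has an optimal memoryless strategy. This strategy defines a perturbed product as in Theorem 1, where we put $T'=T$ on $Z$. The value of the game is the maximum probability of reaching $Z$ in that product. It is thus at least $\mathrm{Val}(\varphi)/(1+0.3\varepsilon)\ge(1-\varepsilon)\mathrm{Val}(\varphi)$.

The agent's optimal strategy secures this value against every opponent. One such opponent mixes the vertices of each $\mathcal C(s,a)$ so as to reproduce $T(\cdot|s,a)$. Hence the returned policy reaches $Z$ in the true product with probability at least $(1-\varepsilon)\mathrm{Val}(\varphi)$. It then satisfies $\varphi$ almost surely by (F1). ∎

### A.3 Proof of Theorem 3

Let $w$ be a non-empty finite or infinite word over an alphabet of $n$ letters. Let $\varphi$ be a unary formula whose atoms are predicates on letters. Define $\mathrm{Wit}(\varphi,w)$ to consist of the following positions, whenever they exist:

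* position 0;
* for each subformula $\mathsf F^+\psi$, the last position satisfying $\psi$;
* for each subformula $\mathsf P^+\psi$, the first position satisfying $\psi$.

Let $R_0(w)=\{0\}$. Obtain $R_{i+1}(w)$ from $R_i(w)$ by adding, for every letter and whenever they exist, its last occurrence in $w$ and its nearest occurrences strictly before and strictly after each $j\in R_i(w)$. Then $|R_{i+1}|\le(2n+1)|R_i|+n$, which gives
$$|R_r(w)|+1\le2(2n+1)^r.\tag{6}$$
Membership in $\mathrm{Wit}$ and in $R_r$ is first-order definable.

**Lemma 1.**

1. *Deleting a finite set of positions disjoint from $\mathrm{Wit}(\varphi,w)$ preserves the truth of $\varphi$ and maps $\mathrm{Wit}(\varphi,w)$ onto the corresponding set of the new word.*
2. *If $\varphi$ has depth at most $r$, then $\mathrm{Wit}(\varphi,w)\subseteq R_r(w)$.*
3. *Deleting a finite set of positions disjoint from $R_r(w)$ maps $R_r(w)$ into the corresponding set of the new word.*
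4. *If $w$ is infinite, then for all $r$ and $t$, and all sufficiently large $N$, we have $R_r(w_0\cdots w_{N-1})\cap[0,t]\subseteq R_r(w)$.*

*Proof.* (1) We show by structural induction that every subformula keeps its truth value at every surviving position. Atoms and Boolean connectives are immediate. For $\mathsf F^+\psi$, the set of $\psi$-positions is empty, is infinite, or has a last element. By the induction hypothesis, the deletion preserves which case holds, and in the third case it preserves the last element. In the three cases, $\mathsf F^+\psi$ holds nowhere, everywhere, or exactly before that element. Similarly, $\mathsf P^+\psi$ holds nowhere or exactly after the first $\psi$-position, which survives. Position 0 also survives.

(2) A *gap* of $R_i$ is a maximal interval of positions outside $R_i$. We show by induction on $i$ that, within a gap of $R_i$, the truth of a formula $\psi$ of depth at most $i$ depends only on the current letter. This is clear for $i=0$.

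Assume it for $i$. A last $\psi$-position either belongs to $R_i$ or is the last occurrence of its letter in its gap. That gap is followed by an element of $R_i$ or is a final segment of the word. In each case the position belongs to $R_{i+1}$. The same holds for a first $\psi$-position, since every gap is preceded by an element of $R_i$. Hence $\mathsf F^+\psi$ and $\mathsf P^+\psi$ are constant on the gaps of $R_{i+1}$. This completes the induction and proves the inclusion.

(3) A first or last occurrence that survives a deletion remains first or last. The claim follows by induction on $i\le r$.

(4) We use induction on $r$, the case $r=0$ being trivial. Given $t$, choose $t'>t$ such that every letter occurring after position $t$ occurs in $(t,t')$. Take $N>t'$ so large that the claim for $r$ holds with $t'$ in place of $t$.

Let $j'\le t$ belong to $R_{r+1}$ of the prefix. If $j'$ belongs to $R_r$ of the prefix, or was added as a nearest occurrence to some $j\le t'$, then $j'\in R_{r+1}(w)$ by the induction hypothesis. Otherwise $j'$ is the last occurrence of its letter in the prefix, or the last one before some $j>t'$. That letter does not occur in $(j',t')$, so by the choice of $t'$ it never occurs after $j'$. Again $j'\in R_{r+1}(w)$. ∎

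*Proof of Theorem 3.* (a) By Lemma 1(1), $\mathrm{Wit}(\varphi,\cdot)$ is a landmark map on $\mathcal M$ itself. It has size at most $|\varphi|+1$. Lemma 1(2) and (6) give the second bound, and Theorem 2 gives the budget.

(b) The operator $\mathsf X$ commutes with $\mathsf F$, $\mathsf G$ and the Boolean connectives. Pushing it inwards gives an $\mathsf F,\mathsf G$ formula of size at most $(d+1)|\varphi|$ over atoms $\mathsf X^ia$ with $i\le d$.

Refine $\mathcal M$ by remembering the last $d+1$ states, or all states so far if there are fewer. This refinement has at most $2|S|^{d+1}$ states. The truth of each atom at time $t$ is a predicate on the refined state at time $t+d$. Let $\varphi'$ be the unary formula over these predicates, and let $\mathit{full}$ say that $d+1$ states are stored. Then $\varphi$ is equivalent on refined paths to
$$\mathsf F^+(\mathit{full}\wedge\neg\mathsf P^+\mathit{full}\wedge\varphi'),$$
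which has size at most $(d+1)|\varphi|+2$. Apply the argument of (a) to the refinement. ∎

### A.4 Proof of Theorem 4(a)

For a word $u$, let $\sigma_d(u)$ replace each letter by the window of $d+1$ letters ending there, truncated at the start of the word. We use the following known result.

**(F4)** *Let $B$ be a finite alphabet, and let $\alpha:B^+\to\Gamma$ be a morphism onto a finite semigroup in which (1) holds for all idempotents $e$ and all $x,y\in e\Gamma e$. There are $d$ and $r$ such that, for every $z\in\Gamma$, some unary formula $\psi_z$ of depth at most $r$ satisfies*
$$\sigma_d(u)\models\psi_z\iff\alpha(u)=z\qquad(u\in B^+).$$

Indeed, such a semigroup lies in $\mathbf{DA}*\mathbf D$ [Almeida, 1996; Place and Segoufin, 2016]. By the wreath product principle [Straubing, 1985], $\alpha(u)$ is determined by the last letter of $\sigma_d(u)$ and the image of $\sigma_d(u)$ in a monoid in **DA**. Languages recognized by such monoids are definable by unary formulae [Thérien and Wilke, 1998; Etessami et al., 2002], and a unary formula can also test the last letter.

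Choose one $m\ge2$ that works for all patterns in $\Theta$, by taking a common multiple. Apply (F4) to each pattern with $B=\Sigma^m$, and take common values of $d$ and $r$. Refine $\mathcal M$ by remembering the time modulo $m$ and the last $m(d+1)$ states, or all states so far if there are fewer. The refinement has
$$n\le2m|S|^{m(d+1)}$$
states. Let $\mathit{end}$ hold at times congruent to $m-1$ modulo $m$.

An instance maps each state of $\mathcal M$ to a letter of $\Sigma$. At an $\mathit{end}$ position, the refined state determines the current window of length-$m$ blocks read by that instance. In $\psi_z$, replace every $\mathsf F^+\chi$ by $\mathsf F^+(\mathit{end}\wedge\chi)$, and do the same for $\mathsf P^+$. Evaluate the result at the first $\mathit{end}$ position by placing it inside $\mathsf F^+(\mathit{end}\wedge\neg\mathsf P^+\mathit{end}\wedge\cdot)$.

Thus, on finite refined paths whose length is a positive multiple of $m$, unary formulae of depth at most $r+2$ determine the $\alpha$-image of the word read by any instance.

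We claim that $\Lambda=R_{r+2}$ is a landmark map for every $\Theta$-specification. Let $w'$ be obtained from $w$ by deleting a loop $[i,j)$ disjoint from $\Lambda(w)$. Condition 2 of Definition 1 is Lemma 1(3).

For condition 1, note that $m$ divides $j-i$. By Lemma 1(4), there is a multiple $N>j$ of $m$ such that the loop is disjoint from $R_{r+2}(w_0\cdots w_{N-1})$. By Lemma 1(1) and 1(2), this prefix and the corresponding prefix of $w'$ satisfy the same unary formulae of depth at most $r+2$. Every instance therefore has the same residual after the two prefixes. The remaining suffixes are identical, so every instance has the same truth value on $w$ and $w'$. This proves the claim.

By (6), every $\Theta$-specification has landmark index at most $2n(2n+1)^{r+2}$. This is bounded by a power of $|S|$ whose exponent depends only on $\Theta$. Theorem 2 completes the proof. ∎

### A.5 Proof of Theorem 4(b)

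Let $\theta\in\Theta$ violate (1) at $e,x,y$. LTL is *aperiodic*: there is a $J$ with $\alpha(v)^{J+1}=\alpha(v)^J$ for all words $v$ [Diekert and Gastin, 2008].

**Step 1: a register.** Put
$$f=(xy)^\sharp,\qquad\mathsf o=fx,\qquad\mathsf c=yf.$$
We read $\mathsf o$, $\mathsf c$ and $e$ as *open*, *close* and *idle*. The element $e$ is an identity for $\mathsf o$ and $\mathsf c$. Aperiodicity gives $\mathsf{oc}=f$. Moreover $\mathsf cf=\mathsf c$ and $f\mathsf cf=fyf\ne f$.

Choose a residual $\lambda_0$ on which $f\mathsf cf$ and $f$ differ. Replacing it by $\lambda_0e$, we may assume that $e$ fixes it. Let $O$ be its orbit under products of $\mathsf o,\mathsf c,e$. These products, restricted to $O$, form a finite aperiodic monoid $\mathcal N$ in which $f\mathsf cf\ne f$ still holds.

Call a sequence over $\{\mathsf o,\mathsf c,e\}$ *valid* if its product in $\mathcal N$ is $f$. After idle symbols are removed:

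* every sequence $(\mathsf{oc})^j$ with $j\ge1$ is valid;
* no sequence containing $\mathsf{cc}$ is valid.

The first assertion is clear. For the second, put $g=f\mathsf cf$, so that $\mathsf{cc}=\mathsf cg$. If $z_1\mathsf{cc}z_2=f$, then
$$(fz_1\mathsf cf)\,g\,(fz_2f)=f$$
in the finite monoid $f\mathcal Nf$, whose identity is $f$. In a finite monoid, every factor of the identity is invertible. Cancelling in $g^{J+1}=g^J$ gives $g=f$, a contradiction.

**Step 2: testing validity with instances.** Since $\mathsf o,\mathsf c,e\in\Gamma_\theta$, each is represented by a word of length $m$, which we call a *block*. Write $\bar z$ for the concatenation of the blocks of a sequence $z$.

Every $\lambda\in O$ is the residual after a word $u_\lambda$ consisting of a fixed word for $\lambda_0$ followed by blocks. By padding with idle blocks, we give all the $u_\lambda$ the same positive length. Distinct residuals are $\omega$-regular, so they are separated by an ultimately periodic word. Let $Y$ be a finite set of such words separating all pairs in $O$, written with a common stem length and a common period. Then $z$ is valid if and only if
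$$u_\lambda\,\bar z\,\zeta\models\theta\iff\zeta\in\lambda f\qquad\text{for all }(\lambda,\zeta)\in O\times Y.\tag{7}$$

We use $2\ell$ registers $(i,v)$, with $0\le i<\ell$ and $v\in\{0,1\}$. For each register and each pair $(\lambda,\zeta)$, take an instance of $\theta$ over fresh propositions. Negate it if $\zeta\notin\lambda f$. Let $\varphi$ be the conjunction of these $2\ell|O||Y|$ formulae.

**Step 3: the environments.** The label of a state supplies one letter to each instance. The MDP starts with a deterministic corridor that supplies the words $u_\lambda$. It has an *exit*, a deterministic lasso that supplies the words $\zeta$.

The rest consists of *moves*. A move is a corridor of $m$ states that supplies one block to all the instances of each register. This block is idle unless stated otherwise. Choices and coin tosses occur at the last state of a move. By (7), a path that reaches the exit satisfies $\varphi$ exactly when every register has received a valid sequence. To *fail* means to close register $(0,0)$ twice and then exit.

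The first two moves open and then close all registers. The agent then chooses *safe* or *play*. After *safe*, a fair coin decides between exiting and failing, so $\varphi$ has probability $1/2$.

Put $K=2^\ell$. The registers represent a counter in $\{0,\dots,K-1\}$, where bit $i$ equals $v$ when $(i,v)$ is open and $(i,1-v)$ is closed. To *flip bit $i$ from $v$* is to close $(i,v)$ and open $(i,1-v)$. After *play*, one move opens the registers representing $K/2$. The following round then repeats.

1. Up to $2\ell+3$ fair coins are tossed in successive idle moves, stopping at the first tail. If all are heads, the path fails.
2. After another idle move, a coin selects one of two idle moves: *up* with probability $\frac12+\xi$, and *down* otherwise.
3. After *up*, the agent may choose an index $i$. A single move then flips bit $i$ from 0 and all lower bits from 1. Alternatively it may choose *finish*, which closes all registers $(i,1)$ and exits. After *down*, it chooses an index $i$, and a single move flips bit $i$ from 1 and all lower bits from 0.

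Let $\mathcal M_+$ and $\mathcal M_-$ be the MDPs with $\xi=2/K$ and $\xi=-2/K$. The counter is not part of their state, so they have $O(\ell)$ states and $\ell+1$ actions. They differ at one state-action pair. As $K\ge16$, their non-zero probabilities are at least $3/8$. The first step of each round ensures that the exit is reached almost surely under every policy.

**Step 4: their values.** Call a choice *legal* if every register that it closes is open. Suppose that all earlier choices were legal. After *up*, exactly one choice is legal. It increments the counter or, at value $K-1$, finishes with all registers valid. After *down*, the only legal choice decrements the counter, and at value 0 no choice is legal. The first illegal choice closes some register twice in succession, so $\varphi$ is then violated almost surely.

Success after *play* therefore requires the walk of ups and downs to rise by $K/2$. A biased walk ever moves $K/2$ steps against its drift with probability
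$$\left(\frac{1-2|\xi|}{1+2|\xi|}\right)^{K/2}\le e^{-2|\xi|K}=e^{-4}<0.02.$$
So in $\mathcal M_-$, the action *play* has value less than $0.02$.

In $\mathcal M_+$, the walk reaches $K$ before $-1$ with probability at least $1-e^{-4}$. Its drift is $4/K$, so its expected time to rise by $K/2$ is $K^2/8$. Under legal choices, failure in the first step of some round thus has probability at most $2^{-2\ell-3}K^2/8=1/64$. So *play* has value greater than $0.96$.

**Step 5: indistinguishability.** A policy within $0.1$ of optimal must choose *play* with probability greater than $1/2$ in $\mathcal M_+$, and with probability less than $1/2$ in $\mathcal M_-$. If a learner is $(0.1,0.1)$-PAC on both, the laws of its output are at total variation distance at least $0.8$.

Each query contributes Kullback–Leibler divergence at most
$$2|\xi|\ln\frac{1+2|\xi|}{1-2|\xi|}\le\frac{8\xi^2}{1-2|\xi|}\le\frac{44}{K^2}.$$
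For a learner with budget $N$, the chain rule and Pinsker's inequality give $2(0.8)^2\le44N/K^2$. Hence $N\ge4^\ell/35$. ∎
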